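# Regularized Control Liouville DMD of Lipschitz Systems: Under Excitation, Norm Convergence Is Equivalent to Closed-Loop Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular control Liouville dynamic mode decomposition (DMD) approximates the closed-loop total derivative operator of a control-affine system from open-loop trajectories. Convergence in norm between Bargmann–Fock spaces is known when the drift, the control effectiveness, and the feedback are polynomial. This paper treats the regularized form of the method, with the same kernels, when these functions are only locally Lipschitz. The trajectories are assumed to be noise-free and to satisfy an excitation condition. With prescribed regularization, the finite-rank representations converge to the closed-loop operator in the original norm if and only if that operator is compact. Compactness is characterized by a growth condition on an entire extension of the closed-loop vector field. Without compactness, the representations still converge in norm as operators into $L^2$ of the excited region. If the data are also evenly spread, a model obtained from localized observables converges uniformly on compact subsets of the interior of that region. For $n$-dimensional systems of smoothness $s\ge1$ and $M$ short trajectories started on a Chebyshev grid, a second choice of regularization makes both errors $O(M^{-s/n})$, which is optimal. The excitation condition is also verified for three classes of scattered data.

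## I. Introduction

A nonlinear differential equation acts linearly on observables through its Liouville operator, and DMD builds finite-rank representations of such operators from data. Occupation kernels [3] allow this to be done without differentiating the recorded trajectories. When the domain and the range are different reproducing kernel Hilbert spaces (RKHSs), a Liouville operator can be compact, and its representations can converge in norm [2].

Rosenfeld and Kamalapurkar [1] extended this approach to control-affine systems. They factor the closed-loop operator into a control Liouville operator, which contains the plant, and a multiplication operator, which contains the feedback. Their main result, [1, Theorem 1], gives norm convergence for polynomial plants and feedback laws, under an ordering of the kernel parameters and density assumptions on the data. The proof needs the first factor to be compact and the second to be bounded. However, the identification problem in [1] is posed for locally Lipschitz systems, and neither example in that paper is polynomial. A characterization of the symbols that yield compact operators is left aside in both [1] and [2].

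This paper removes the hypotheses on the two factors. The method studied is the regularized algorithm of [1, Remark 3], with trajectories normalized by their durations and with the option of using only some of them in the range basis. For locally Lipschitz systems and noise-free data that are exciting in the sense of Definition 1, the results are as follows.

1. With prescribed regularization, norm convergence holds if and only if the closed-loop operator is compact (Theorem 1). No finite-rank method can converge for a larger class. Proposition 1 identifies this class explicitly.
2. Whether or not the operator is compact, convergence holds in an operator norm with range $L^2$. For evenly spread data, the same operator yields a model that converges locally uniformly inside the excited region (Theorem 2).
3. On suitable data sets, these errors have the optimal order for every smoothness $s\ge1$, with kernels and regularization that do not depend on $s$ (Proposition 3 and Corollary 1).

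The excitation condition replaces the density assumptions of [1]. Remark 2 shows that some replacement is unavoidable for Lipschitz plants.

Section II states the problem. Section III defines the finite-rank representation and reviews related work. Section IV characterizes compactness, Section V proves the convergence theorems, and Section VI constructs exciting data. Section VII discusses limitations, and Section VIII concludes.

## II. Problem Statement

Let $f:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^{n\times m}$, and $\mu:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, with $f$ and $g$ unknown. Let $X=[-L,L]^n$. A data set of size $M$ consists of measurable inputs $u_i$ with $|u_i|\le U$ and corresponding Carathéodory solutions $\gamma_i:[0,T_i]\to X$, with $T_i>0$, of
$$\dot x=f(x)+g(x)u_i(t),\qquad i=1,\dots,M.$$
Limits are taken along a sequence of data sets with $M\to\infty$. The data sets need not be nested.

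Write $\bar u=[1\ \ u^\top]^\top$, $\bar\mu=[1\ \ \mu^\top]^\top$, and $F_\mu=f+g\mu$. With gradients written as rows, set
$$A_{f,g}h=\nabla h\,[f\ \ g],\qquad A_Fh=\nabla h\,F,$$
so that $A_{F_\mu}h=(A_{f,g}h)\bar\mu$. The objective is to recover $A_{F_\mu}$ and $F_\mu$ from the data and $\mu$.

The supremum norm on $X$ is $\|\cdot\|_\infty$. For real $\ell\ge0$, $\Pi_\ell$ denotes the polynomials of total degree at most $\ell$, with scalar, vector, or matrix values according to context. For $s=j+\theta$, with $j\ge0$ an integer and $0<\theta\le1$, $\mathcal C^s$ denotes the Hölder space $C^{j,\theta}(X)$. In particular, $\mathcal C^1$ is the space of Lipschitz functions. The number $V$ is a bound for $|f(x)+g(x)u|$ over $x\in X$ and $|u|\le U$. The positive constants $c$ and $C$ may change from line to line. They depend on the fixed sets, the fixed parameters, and the norms of $f,g,\mu$, but not on $M$, on degrees, or on mesh sizes.

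## III. Operators and Dynamic Mode Decomposition

### A. The Function Spaces

For $\rho>0$, let $F^2_\rho$ be the RKHS of the kernel $\exp(x^\top y/\rho)$ on $X$. Its elements have unique entire extensions $h=\sum_\alpha h_\alpha z^\alpha$ with real coefficients, and (cf. [14])
$$\|h\|^2=\sum_\alpha\rho^{|\alpha|}\alpha!\,|h_\alpha|^2=\frac1{(\pi\rho)^n}\int_{\mathbb C^n}|h|^2e^{-|z|^2/\rho},\qquad |h(z)|\le e^{|z|^2/(2\rho)}\|h\|.\tag{1}$$
Set $\tilde H_d=F^2_{\rho_d}$ and $\tilde H_r=F^2_{\rho_r}$, and let $H=F^2_{\rho_1}\oplus\dots\oplus F^2_{\rho_{m+1}}$, regarded as a space of row-valued functions. The parameters are arbitrary positive numbers. In each space, the Taylor truncation $\mathcal T_\ell$ at the origin is the orthogonal projection onto $\Pi_\ell$.

### B. The Regularized Finite-rank Representation

Let $J\subset\{1,\dots,M\}$ index the trajectories used in the range basis. For a continuous row-valued function $w$ and continuous scalar functions $q$ and $h$, define
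$$(S_\beta w)_i=\frac1{\sqrt M\,T_i}\int_0^{T_i}w(\gamma_i(t))\bar u_i(t)\,dt,\qquad (Dh)_i=\frac{h(\gamma_i(T_i))-h(\gamma_i(0))}{\sqrt M\,T_i},\qquad 1\le i\le M,$$
$$(S_rq)_i=\frac1{\sqrt M\,T_i}\int_0^{T_i}q(\gamma_i(t))\,dt,\qquad i\in J.$$
For continuously differentiable $h$, the chain rule gives
$$Dh=S_\beta A_{f,g}h.\tag{2}$$
With adjoints taken in $H$ and $\tilde H_r$, respectively, and with $\epsilon,\tilde\epsilon>0$, put
$$R_\beta=S_\beta^*(S_\beta S_\beta^*+\epsilon)^{-1},\qquad R_r=S_r^*(S_rS_r^*+\tilde\epsilon)^{-1}.$$
The finite-rank representation is
$$\hat A_Mh=R_rS_r\big[(R_\beta Dh)\bar\mu\big].\tag{3}$$
It has rank at most $M$, and it is defined even when $A_{f,g}h\notin H$.

Suppose that $J$ contains every index and that all durations equal $T$. Then
$$\hat A_Mh=r^\top(G_r+MT^2\tilde\epsilon)^{-1}\,I\,(G_\beta+MT^2\epsilon)^{-1}\big(h(\gamma_i(T))-h(\gamma_i(0))\big)_{i=1}^M,$$
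where $r$ is the vector of occupation kernels and $G_r$, $G_\beta$, and $I$ are the Gram and interaction matrices of [1]. This is exactly the regularized form, described in [1, Remark 3], of the operator $P_rM_{\bar\mu}P_\beta A_{f,g}P_d$ in [1, Theorem 1]. In that expression $M_{\bar\mu}w=w\bar\mu$, and the projections are onto the spans of the occupation kernels $r_i$, the control occupation kernels $\beta_i$, and the endpoint kernel differences $d_i$.

### C. Related Work

The closest results are [1, Theorem 1] and its open-loop counterpart [4, Theorem 1], both for polynomial systems. The map $R_\beta$ is the control occupation kernel regression of [5], and the relation between singular DMD and regression is studied in [6]. Uniform error bounds for kernel extended DMD with Wendland kernels are given in [7] and, for control-affine systems, in [8]. Those bounds assume smoothness tied to the native space, which is a Sobolev space of order greater than $n/2$. The local condition on the inputs in Proposition 4 is similar in spirit to the excitation conditions of [8].

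Several tools used below have established antecedents. Fixed Gaussian kernels with very small regularization are studied in [9] for noisy regression of Sobolev functions. Lemma 2 combines the polynomial reduction behind sampling inequalities for analytic kernels [10] with the stability argument for least squares [11]. Lemma 3 is a multivariate relative of Rakhmanov's interior bounds for polynomials on an equispaced grid [12], and it uses the concentration of weighted polynomials [13]. Testing an operator on normalized kernels, as in Proposition 1, is standard for weighted composition operators [15]. The localized polynomials in Section V-D are of a classical type (cf. [16]).

## IV. Compact Liouville Operators

In this section, the vector fields with bounded or compact Liouville operators are determined. Put $\chi=1/\rho_r-1/\rho_d$. For an entire map $F:\mathbb C^n\to\mathbb C^n$, define
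$$\Theta_F(z)=\Big|\sum_{j=1}^n\bar z_jF_j(z)\Big|\,e^{-\chi|z|^2/2},$$
where $\bar z_j$ is the complex conjugate of $z_j$.

**Proposition 1.** *Let $F:X\to\mathbb R^n$. Then $A_F$ is a bounded operator from $\tilde H_d$ to $\tilde H_r$ if and only if $F$ has an entire extension for which $\Theta_F$ is bounded. It is compact if and only if, in addition, $\Theta_F(z)\to0$ as $|z|\to\infty$. The same holds with any other cube in place of $X$.*

*Proof.* Complexification affects neither boundedness nor compactness. Put $b=1/\rho_d$.

Suppose that $A_F$ is bounded. Then $F_j=A_Fx_j$ is entire, and $A_Fh=\nabla h\,F$ holds on $\mathbb C^n$ by the identity theorem. The functions $\kappa_z(\xi)=\exp(b\bar z^\top\xi-b|z|^2/2)$ are unit vectors in $\tilde H_d$ that tend weakly to zero as $|z|\to\infty$. Since
$$[A_F\kappa_z](z)=b\,\bar z^\top F(z)\,e^{b|z|^2/2},$$
the pointwise bound in (1) gives $b\,\Theta_F(z)\le\|A_F\kappa_z\|$. This proves necessity of both conditions.

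For sufficiency, let $\mathbf e_j$ be a coordinate vector and consider the entire function
$$\phi(t)=(t\bar z+\mathbf e_j)^\top F(z+t\mathbf e_j)\,e^{-\chi\bar z_jt},\qquad \phi(0)=F_j(z).$$
On $|t|=1$, one has $t\bar z+\mathbf e_j=t\,\overline{(z+t\mathbf e_j)}$, and hence $|\phi(t)|=\Theta_F(z+t\mathbf e_j)e^{\chi(|z|^2+1)/2}$. The maximum principle gives
$$|F(z)|e^{-\chi|z|^2/2}\le C\sup_{|\xi-z|=1}\Theta_F(\xi).\tag{4}$$
On polynomials, $\partial_j$ is adjoint to multiplication by $bz_j$, and their commutator is $b$. Expanding the square therefore gives
$$(b/\pi)^n\int_{\mathbb C^n}|\partial_jh-b\bar z_jh|^2e^{-b|z|^2}=\|\partial_jh\|^2-2\|\partial_jh\|^2+\big(\|\partial_jh\|^2+b\|h\|^2\big)=b\|h\|^2.$$
By Fatou's lemma, the integral on the left is at most $b\|h\|^2$ for every $h\in\tilde H_d$. Now write
$$A_Fh=\sum_jF_j(\partial_jh-b\bar z_jh)+b\,(\bar z^\top F)h.$$
Together with (4), this yields, for every $t\ge0$,
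$$\int_{|z|\ge t}|A_Fh|^2e^{-|z|^2/\rho_r}\le C\|h\|^2\sup_{|z|\ge t-1}\Theta_F(z)^2.\tag{5}$$
The case $t=0$ proves boundedness. If $h_i\to0$ weakly, then the $h_i$ are bounded in norm and $A_Fh_i\to0$ uniformly on compact sets. If also $\Theta_F\to0$, then (5) implies $\|A_Fh_i\|\to0$, so $A_F$ is compact. ∎

**Remark 1.** Proposition 1 already extends [1, Theorem 1] in its original setting of nested data and exact projections. Applied to each column of $[f\ \ g]$, it decides whether $A_{f,g}:\tilde H_d\to H$ is compact. Since $A_{f,g}^*\beta_i=d_i$, one has $P_\beta A_{f,g}P_d=P_\beta A_{f,g}$. The error in that theorem is therefore
$$(\mathrm{Id}-P_r)M_{\bar\mu}A_{f,g}+P_rM_{\bar\mu}(\mathrm{Id}-P_\beta)A_{f,g}.$$
It tends to zero whenever $A_{f,g}$ is compact, $M_{\bar\mu}$ is bounded, and the $r_i$ and $\beta_i$ have dense spans. Density of the span of the $d_i$, which is assumed in [1], is not needed. In fact it never holds, because every $d_i$ is orthogonal to the constants.

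## V. Convergence of the Finite-rank Representation

The argument in Remark 1 requires an entire plant. In this section, the plant is instead estimated in $L^2$ along the data, and the second regularization converts that estimate into one in $\tilde H_r$.

### A. Exciting Data

Let $\nu_i$ be the probability measure defined by $\int q\,d\nu_i=T_i^{-1}\int_0^{T_i}q(\gamma_i(t))\,dt$. Put $\nu=M^{-1}\sum_{i=1}^M\nu_i$ and $\nu_J=M^{-1}\sum_{i\in J}\nu_i$. The Cauchy–Schwarz inequality gives
$$\|S_\beta w\|\le(1+U)\|w\|_{L^2(\nu)},\qquad\|S_rq\|\le\|q\|_{L^2(\nu_J)}\le\|q\|_{L^2(\nu)}.\tag{6}$$
Fix a closed cube $Y\subset X$ with nonempty interior. It may be arbitrarily small.

**Definition 1.** Let $0\le a<1$ and $N=N_M\to\infty$. The data are *exciting of order $a$ up to degree $N$* if there is $C_0\ge1$ such that, for all large $M$ and all $1\le\ell\le N$,

- (E1) $\|p\|_{L^2(\nu_J)}\le C_0\ell^a\|S_\beta p\|$ for all row-valued $p\in\Pi_\ell$, and
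- (E2) $\|q\|_{L^2(Y)}\le C_0\ell^a\|S_rq\|$ for all scalar $q\in\Pi_\ell$.

They are *evenly spread* if, in addition,

- (E3) $\nu(B(x,t))\le C_0t^n$ for all $x\in Y$ and $t\ge1/N$.

For each data set, (E1) and (E2) are finitely many matrix inequalities in the recorded signals. They involve neither $\mu$ nor the kernels. The regularization parameters are henceforth
$$\epsilon=N^{-N/2},\qquad\tilde\epsilon=k^{-k/2},\qquad 1\le k=k_M\le N.\tag{7}$$

**Remark 2.** Density of the spans of the $r_i$ and $\beta_i$ cannot suffice for Lipschitz plants. Let $n=m=1$ and $\mu=0$. The plants $(f,g)=(1,0)$ and $(f,g)=(0,1/(1+|x|))$ both produce $\gamma(t)=x_0+t$ under $u(t)=1+|x_0+t|$. Take all such trajectories between rational points of $X$. A function orthogonal to every $r_i$ vanishes. A function $[w_1\ \ w_2]\in H$ orthogonal to every $\beta_i$ satisfies $w_1+(1+|x|)w_2=0$ on $X$, so it vanishes by analyticity. Both spans are thus dense, yet the same data arise from the closed loops $F_\mu=1$ and $F_\mu=0$.

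### B. Properties of Regularized Projections

The first lemma compares the RKHS norms with norms on real cubes.

**Lemma 1.** *Let $\mathcal H$ be one of $\tilde H_d$, $H$, and $\tilde H_r$. For $s>0$, $\ell\ge1$, $v\in\mathcal H$, and $p\in\Pi_\ell$,*
$$\|v\|_{\mathcal C^s}\le C\|v\|_{\mathcal H},\qquad\|v-\mathcal T_\ell v\|_\infty\le C^\ell\ell^{-\ell/2}\|v\|_{\mathcal H},\qquad\|\mathcal T_{\ell/4}p\|_{\mathcal H}\le C^\ell\ell^{\ell/8}\|p\|_{L^2(Y)}.$$

*Proof.* It suffices to consider $F^2_\rho$. The first bound follows from (1) and Cauchy's estimates. For the second, the Cauchy–Schwarz inequality gives, for $x\in X$,
$$|(v-\mathcal T_\ell v)(x)|^2\le\|v\|^2\sum_{j>\ell}\frac{(|x|^2/\rho)^j}{j!}\le C^\ell\ell^{-\ell}\|v\|^2.$$
For the third, expand $p$ in the orthonormal tensor Legendre polynomials of $Y$. There are at most $(\ell+1)^n$ terms. By the three-term recurrence, the monomial coefficients of each basis polynomial have absolute sum at most $C^\ell$. Hence $\sum_\alpha|p_\alpha|^2\le C^\ell\|p\|^2_{L^2(Y)}$. Since $\rho^{|\alpha|}\alpha!\le C^\ell\ell^{\ell/4}$ for $|\alpha|\le\ell/4$, the bound follows from (1). ∎

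The next lemma shows that a regularized projection has the stability of polynomial least squares.

**Lemma 2.** *Let $(S,\mathcal H)$ be $(S_\beta,H)$ or $(S_r,\tilde H_r)$, and let $\ell,\kappa\ge1$. Let $|\cdot|_*$ be a seminorm on continuous functions with $|v|_*\le C\|v\|_\infty$ and with $|p|_*\le\kappa\|Sp\|$ for $p\in\Pi_\ell$. Put $\eta=\ell^{-\ell/2}$ and $R=S^*(SS^*+\eta)^{-1}$. Then*
$$|v|_*\le C\kappa\big(\|Sv\|^2+\eta\|v\|_{\mathcal H}^2\big)^{1/2},\qquad v\in\mathcal H,\tag{8}$$
*and, for every vector $y$ and every $p\in\Pi_{\ell/4}$,*
$$|Ry-p|_*\le C\kappa\big(\|y-Sp\|+e^{-\ell}\|p\|_\infty\big).\tag{9}$$

*Proof.* Applying the hypothesis to $\mathcal T_\ell v$ and using (6),
$$|v|_*\le\kappa\|Sv\|+C\kappa\|v-\mathcal T_\ell v\|_\infty.$$
Since $C^\ell\ell^{-\ell/2}=O(\sqrt\eta)$, Lemma 1 gives (8).

The function $Ry$ minimizes $\|Sv-y\|^2+\eta\|v\|^2_{\mathcal H}$. Thus $(SRy,\sqrt\eta Ry)$ is the orthogonal projection of $(y,0)$ onto the subspace $\{(Sv,\sqrt\eta v):v\in\mathcal H\}$. Consequently,
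$$\|S(Ry-p)\|^2+\eta\|Ry-p\|_{\mathcal H}^2\le\|y-Sp\|^2+\eta\|p\|_{\mathcal H}^2.$$
By Lemma 1, $\sqrt\eta\|p\|_{\mathcal H}\le C^\ell\ell^{-\ell/8}\|p\|_\infty\le Ce^{-\ell}\|p\|_\infty$. Applying (8) to $Ry-p$ proves (9). ∎

Define
$$\mathcal E_\ell(w)=\inf_{p\in\Pi_{\ell/4}}\big(\|w-p\|_{L^2(\nu)}+e^{-\ell}\|p\|_\infty\big).$$
Jackson's theorem on a cube [17] states that, for $w\in\mathcal C^s$ and $\ell\ge1$, there is $w_\ell\in\Pi_{\ell/8}$ with
$$\|w-w_\ell\|_\infty\le C\ell^{-s}\|w\|_{\mathcal C^s}.\tag{10}$$
In particular, $\mathcal E_\ell(w)\le C\ell^{-s}\|w\|_{\mathcal C^s}$.

**Proposition 2.** *Suppose that the data are exciting of order $a$ up to degree $N$, that (7) holds, and that $M$ is large. For continuously differentiable $h$,*
$$\hat A_Mh=R_r(S_rA_{F_\mu}h+Eh),\qquad\text{where}\quad\|Eh\|\le CN^a\mathcal E_N(A_{f,g}h).\tag{11}$$
*If $|\cdot|_*$ and $\kappa$ satisfy the hypotheses of Lemma 2 for $S_r$ and $\ell=k$, then for every $q\in\Pi_{k/4}$,*
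$$|\hat A_Mh-q|_*\le C\kappa\Big(N^a\mathcal E_N(A_{f,g}h)+\|A_{F_\mu}h-q\|_{L^2(\nu)}+e^{-k}\|q\|_\infty\Big).\tag{12}$$
*If $f,g,\mu\in\mathcal C^s$ with $s\ge1$, then*
$$\|\hat A_Mh-A_{F_\mu}h\|_{L^2(Y)}\le Ck^a(N^{a-s}+k^{-s})\|h\|_{\mathcal C^{s+1}}.\tag{13}$$

*Proof.* Put $w=A_{f,g}h$ and $Eh=S_r[(R_\beta S_\beta w-w)\bar\mu]$. The identity in (11) follows from (2) and (3). For $p\in\Pi_{N/4}$, (6) gives
$$\|Eh\|\le\|\bar\mu\|_\infty\big(\|R_\beta S_\beta w-p\|_{L^2(\nu_J)}+\|p-w\|_{L^2(\nu)}\big).$$
By (E1), the first term can be estimated by (9) with $\ell=N$, $\kappa=C_0N^a$, and $y=S_\beta w$. Using (6) again and taking the infimum over $p$ proves (11).

Inequality (12) is (9) with $y=S_rA_{F_\mu}h+Eh$. For (13), take the norm of $L^2(Y)$ in (12), with $\kappa=C_0k^a$, and let $q$ be the approximant (10) of $A_{F_\mu}h$ with $\ell=k$. The $\mathcal C^s$ norms of $A_{f,g}h$ and $A_{F_\mu}h$ are at most $C\|h\|_{\mathcal C^{s+1}}$, so the triangle inequality gives (13). ∎

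### C. Convergence in the Bargmann–Fock Operator Norm

The main result follows by letting $k$ grow much more slowly than $N$.

**Theorem 1.** *Let $f,g,\mu$ be locally Lipschitz, and let the kernel parameters be arbitrary positive numbers. Suppose that the data are exciting of order $a<1$ up to degree $N$. Choose the regularization (7) with*
$$k\to\infty,\qquad k^{k/4}N^{a-1}\to0,\tag{14}$$
*for example $k=\sqrt{\log N}$. Then the following are equivalent.*

1. *$A_{F_\mu}$ maps $\tilde H_d$ into $\tilde H_r$, and $\|\hat A_M-A_{F_\mu}\|_{\tilde H_d\to\tilde H_r}\to0$.*
2. *$A_{F_\mu}$ is a compact operator from $\tilde H_d$ to $\tilde H_r$.*
3. *$F_\mu|_X$ has an entire extension $F$ with $\Theta_F(z)\to0$ as $|z|\to\infty$.*

*Moreover, whenever $A=A_{F_\mu}$ is bounded, for large $M$,*
$$\|\hat A_Mh-Ah\|_{\tilde H_r}\le\|(\mathrm{Id}-\mathcal T_{k/4})Ah\|_{\tilde H_r}+C\big(e^{-k}\|A\|+k^{k/4}N^{a-1}\big)\|h\|_{\tilde H_d},\tag{15}$$
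*so that $\hat A_M\to A$ strongly. If $F_\mu|_Y$ has no entire extension $F$ with $\Theta_F$ bounded, then $\|\hat A_M\|_{\tilde H_d\to\tilde H_r}\to\infty$.*

*Proof.* Statements 2 and 3 are equivalent by Proposition 1. Statement 1 implies statement 2 because each $\hat A_M$ is bounded and has finite rank.

Suppose that $A$ is bounded. The operator $Z=\tilde\epsilon(S_r^*S_r+\tilde\epsilon)^{-1}$ is a self-adjoint contraction on $\tilde H_r$, and $R_rS_r=\mathrm{Id}-Z$ on that space. By (11),
$$\hat A_Mh-Ah=R_rEh-ZAh.$$
The spectral theorem gives $\|R_r\|\le\tilde\epsilon^{-1/2}=k^{k/4}$. Since $f$ and $g$ are Lipschitz on $X$, (10), (11), and Lemma 1 give $\|Eh\|\le CN^{a-1}\|h\|_{\tilde H_d}$. Hence
$$\|R_rEh\|_{\tilde H_r}\le Ck^{k/4}N^{a-1}\|h\|_{\tilde H_d}.$$

To estimate $Z$, let $\|q\|_{\tilde H_r}\le1$ and $v=Zq$. Then $\|v\|_{\tilde H_r}\le1$ and
$$\|S_rv\|^2+\tilde\epsilon\|v\|_{\tilde H_r}^2=\tilde\epsilon\langle q,v\rangle_{\tilde H_r}\le\tilde\epsilon.$$
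By (E2) and (8), $\|v\|_{L^2(Y)}\le Ck^{a-k/4}$. The second bound of Lemma 1 gives the same estimate for $\mathcal T_kv$. The third bound then gives
$$\|\mathcal T_{k/4}v\|_{\tilde H_r}\le C^kk^{a-k/8}\le Ce^{-k}.$$
Taking adjoints, $\|Z\mathcal T_{k/4}\|=\|\mathcal T_{k/4}Z\|\le Ce^{-k}$. Splitting $Ah$ into $\mathcal T_{k/4}Ah$ and its orthogonal complement proves (15). The projections $\mathcal T_{k/4}$ converge strongly to the identity, so $\|(\mathrm{Id}-\mathcal T_{k/4})A\|\to0$ when $A$ is compact. Thus statement 2 implies statement 1.

Finally, suppose that $\|\hat A_M\|$ is bounded along a subsequence. A further subsequence converges in the weak operator topology to a bounded operator $B:\tilde H_d\to\tilde H_r$. By (14) and (13) with $s=1$, $\hat A_Mh\to A_{F_\mu}h$ in $L^2(Y)$ for every $h\in\tilde H_d$. Therefore $Bh=\nabla h\,F_\mu$ on $Y$. Proposition 1, applied on $Y$, gives an entire extension with bounded $\Theta_F$. ∎

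**Remark 3.** Consider $\dot x=-|x|+u$ with $\mu(x)=|x|-x$. As an operator from $\tilde H_d$ to $H$, $A_{f,g}$ has only the constants in its domain, so the factorization used in [1] is unavailable. Nevertheless $F_\mu(x)=-x$, and Theorem 1 gives norm convergence whenever $\rho_r<\rho_d$. The same applies to every locally Lipschitz plant whose feedback makes the closed loop polynomial.

### D. The Closed-loop Model

In [1], the vector field is recovered by applying the finite-rank operator to the identity function. However, $F_\mu(x)=[A_{F_\mu}h](x)$ for every vector observable $h$ whose Jacobian at $x$ is the identity. Choosing $h$ to be concentrated near $x$ turns the $L^2$ estimate into a pointwise estimate of the same order.

Let $j$ be the largest odd integer with $(n+1)(j-1)\le k/8$, so that $j\ge ck$. The function $\psi(t)=\sin(j\arcsin t)/(jt)$ is an even polynomial of degree $j-1$ with $\psi(0)=1$. Define
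$$h_x(y)=(y-x)\,\psi\Big(\frac{|y-x|}{2\operatorname{diam}X}\Big)^{n+1},\qquad\hat F_M(x)=[\hat A_Mh_x](x),$$
where $\hat A_M$ acts componentwise. The Gram and interaction matrices are unchanged. Only the endpoint differences are recomputed for each $x$.

**Theorem 2.** *Let $f,g,\mu\in\mathcal C^s$ with $s\ge1$. Suppose that the data are exciting of order $a$ up to degree $N$ and that (7) holds. Put $\omega_M=k^a(N^{a-s}+k^{-s})$. Then, for large $M$,*
$$\|\hat A_M-A_{F_\mu}\|_{\mathcal C^{s+1}\to L^2(Y)}\le C\omega_M,$$
*and the same bound holds with domain $\tilde H_d$. If the data are also evenly spread, then for every compact subset $Y_0$ of the interior of $Y$,*
$$\sup_{x\in Y_0}|\hat F_M(x)-F_\mu(x)|\le C\omega_M.$$
*Under (14), $\omega_M\to0$ for every locally Lipschitz system. If $a=0$ and $k=N$, then $\omega_M=2N^{-s}$.*

*Proof.* The operator bounds follow from (13) and Lemma 1.

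For $0<t\le1/2$, one has $|\psi(t)|\le\min\{1,1/(jt)\}$ and
$$|t\psi'(t)|=\Big|\frac{\cos(j\arcsin t)}{\sqrt{1-t^2}}-\psi(t)\Big|\le3.$$
Fix $x\in Y_0$, and let $h$ be the $i$th component of $h_x$. Then $\nabla h\in\Pi_{k/8}$, $\nabla h(x)=\mathbf e_i^\top$, and
$$|\nabla h(y)|\le C(1+k|y-x|)^{-n},\qquad y\in X.$$
Summing over dyadic shells and using (E3) and $k\le N$,
$$\|\nabla h\|^2_{L^2(\nu)}\le C\sum_{l\ge0}2^{-2nl}\,\nu\big(B(x,2^l/k)\big)\le Ck^{-n}.$$

Let $\Phi\in\Pi_{N/8}$ and $G\in\Pi_{k/8}$ be the approximants (10) of $[f\ \ g]$ and $F_\mu$. The polynomials $p=\nabla h\,\Phi\in\Pi_{N/4}$ and $q=\nabla h\,G\in\Pi_{k/4}$ are bounded on $X$ by a constant. Therefore
$$\mathcal E_N(A_{f,g}h)\le C(k^{-n/2}N^{-s}+e^{-N})\le Ck^{-n/2}N^{-s}$$
and
$$\|A_{F_\mu}h-q\|_{L^2(\nu)}+e^{-k}\|q\|_\infty\le Ck^{-n/2-s}.$$

Orthonormal Legendre polynomials are uniformly bounded on compact subsets of the open interval [18, Theorem 7.3.3]. Together with (E2), this gives
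$$|v(x)|\le Ck^{n/2}\|v\|_{L^2(Y)}\le Ck^{n/2+a}\|S_rv\|,\qquad v\in\Pi_k.$$
Apply (12) with $|v|_*=|v(x)|$ and $\kappa=Ck^{n/2+a}$. The factors $k^{\pm n/2}$ cancel, and $|[\hat A_Mh](x)-q(x)|\le C\omega_M$. Finally, $q(x)=G_i(x)$ differs from the $i$th component of $F_\mu(x)$ by at most $Ck^{-s}$. All constants are uniform in $x\in Y_0$. ∎

The following lower bounds are obtained by the classical bump-function argument. The first applies to every operator of rank at most $M$. The second applies to every method that uses only $M$ short trajectories.

**Proposition 3.** *Let $f,g,\mu\in\mathcal C^s$ with $s\ge1$, and let $M$ be large.*

1. *If $F_\mu\not\equiv0$ on $Y$, then every linear operator $B$ of rank at most $M$ satisfies $\|B-A_{F_\mu}\|_{\mathcal C^{s+1}\to L^2(Y)}\ge cM^{-s/n}$.*
2. *Fix a cube $Y_0\subset Y$. For any $M$ trajectories of duration at most $cM^{-1/n}$, there is a drift $\tilde f$ that produces the same data and satisfies $\|\tilde f-f\|_{\mathcal C^s}\le1$ and $\|\tilde f-f\|_{L^2(Y_0)}\ge cM^{-s/n}$.*

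*Proof.* In case 1, let $Y_0\subset Y$ be a cube on which $|F_\mu|\ge c$. In both cases, choose $\tau\asymp M^{-1/n}$ so that $Y_0$ contains at least $((V+2)^n+1)M$ cells of a grid of mesh $\tau$. Let $\varphi$ be a nonzero smooth radial function supported in $B(0,1/4)$. Put $\varphi_i(x)=\varphi((x-x_i)/\tau)$, where the $x_i$ are the centers of these cells. The supports are separated, so $\|\sum_i\sigma_i\varphi_i\|_{\mathcal C^t}\le C\tau^{-t}$ for $|\sigma_i|\le1$ and $t\in\{s,s+1\}$.

In case 1, the functions $A_{F_\mu}\varphi_i$ are orthogonal in $L^2(Y)$. By radial symmetry and uniform continuity of $F_\mu$, each has squared norm at least $c\tau^{n-2}$. Let $P$ be the orthogonal projection onto the range of $B$. There are at least $2M$ cells and $P$ has trace at most $M$. For independent random signs $\sigma_i$, it follows that
$$\mathbb E\Big\|(A_{F_\mu}-B)\sum_i\sigma_i\varphi_i\Big\|^2\ge\sum_i\|(\mathrm{Id}-P)A_{F_\mu}\varphi_i\|^2\ge c\tau^{n-2}M\ge c\tau^{-2}.$$
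The operator norm is thus at least $c\tau^{-1}\tau^{s+1}=c\tau^s$.

In case 2, a trajectory of duration at most $\tau$ meets at most $(V+2)^n$ cells, so at least $M$ cells are unvisited. Take $\tilde f=f+c\tau^s\mathbf e_1\sum_i\varphi_i$, with the sum over the unvisited cells. ∎

## VI. Construction of Exciting Data

In this section, Definition 1 is verified for deterministic and random data. A *cell* is a half-open cube $Q$ of the grid $\delta\mathbb Z^n$. Its center is $x_Q$, and $Q^*$ is the concentric closed cube of side $(1+2V)\delta$.

### A. An Interior Sampling Inequality

Markov's inequality would restrict the degree to $O(\delta^{-1/2})$. The following lemma reaches degree $c/\delta$ away from the boundary.

**Lemma 3.** *Let $\Omega$ be bounded and open, let $\Omega'\subset\Omega$ be compact, and let $\theta>0$. There are $c\in(0,1]$ and $C$ with the following property. If $1\le\ell\le c/\delta$, $p\in\Pi_\ell$, and the numbers $y_Q\ge0$ satisfy*
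$$\sup_{Q^*}|p|\le y_Q+\theta\delta\sup_{Q^*}|\nabla p|\qquad\text{for all cells }Q\subset\Omega,\tag{16}$$
*then*
$$\sum_{Q\cap\Omega'\ne\emptyset}\sup_Q|p|^2\le C\sum_{Q\subset\Omega}y_Q^2.$$

*Proof.* Let $3\varrho$ be the distance from $\Omega'$ to the complement of $\Omega$, and take $c$ so small that $\sqrt n\,\delta<\varrho/2$. Fix $z$ within distance $\varrho$ of $\Omega'$. Every cell that meets $B(z,\varrho)$ then lies in $\Omega$. Put
$$\sigma=8n/\varrho^2,\qquad W_z(x)=e^{-\sigma\ell|x-z|^2/2},\qquad v=pW_z.$$
In the variable $\sqrt{\sigma\ell}\,(x-z)$, the function $v$ is a combination of Hermite functions of degree at most $\ell$. On such combinations, multiplication by a coordinate and differentiation raise the degree by at most one and have $L^2$ norm at most $\sqrt{2(\ell+1)}$. Hence, with norms in $L^2(\mathbb R^n)$,
$$\int|x-z|^2|v|^2\,dx\le\frac{\varrho^2}2\|v\|^2,\qquad\|\partial^\alpha v\|\le C\ell^{|\alpha|}\|v\|\quad(|\alpha|\le n+1).$$
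The first bound shows that $B(z,\varrho)$ carries at least half of $\|v\|^2$.

The scaled Sobolev inequality reads
$$\delta^n\sup_{Q^*}|\phi|^2\le C\sum_{|\alpha|\le n}\delta^{2|\alpha|}\|\partial^\alpha\phi\|^2_{L^2(Q^*)}.$$
Apply it to $v$ and $\nabla v$. Since the cubes $Q^*$ have bounded overlap and $\ell\delta\le1$,
$$\delta^n\sum_Q\sup_{Q^*}\big(|v|^2+\ell^{-2}|\nabla v|^2\big)\le C\|v\|^2.\tag{17}$$

If $Q\subset\Omega$, then $|\nabla\log W_z|\le C\ell$ on $Q^*$. On that cube, $W_z$ is therefore comparable to $W_z(x_Q)$, and $W_z|\nabla p|\le|\nabla v|+C\ell|v|$. Multiplying (16) by $W_z(x_Q)$ and using (17),
$$\tfrac12\|v\|^2\le\delta^n\sum_{Q\subset\Omega}\sup_Q|v|^2\le C\delta^n\sum_{Q\subset\Omega}W_z(x_Q)^2y_Q^2+C(\ell\delta)^2\|v\|^2.$$
For small $c$, the last term is absorbed on the left. A second use of (17) gives
$$\sum_{Q\subset\Omega}W_z(x_Q)^2\sup_Q|p|^2\le C\sum_{Q\subset\Omega}W_z(x_Q)^2y_Q^2.$$
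Integrate in $z$ over the $\varrho$-neighborhood of $\Omega'$. The integral of $W_z(x_Q)^2$ is always at most $C\ell^{-n/2}$. If $Q$ meets $\Omega'$, the neighborhood contains $B(x_Q,\varrho/2)$, and the integral is at least $c\ell^{-n/2}$. The lemma follows. ∎

### B. Local Excitation

From now on, $\Omega$ is an open cube whose closure lies in the interior of $X$, and $\Omega'\subset\Omega$ is a closed cube whose interior contains $Y$. Let
$$\zeta_i=\frac1{T_i}\int_0^{T_i}\bar u_i\,dt,\qquad I_Q=\{i:\gamma_i(0)\in Q,\ T_i\le\delta\}.$$

**Proposition 4.** *Let $J$ index the trajectories contained in $\Omega'$, and let $\lambda,\Lambda>0$. Suppose that every cell $Q\subset\Omega$ satisfies*
$$\frac1M\sum_{i\in I_Q}\zeta_i\zeta_i^\top\succeq\lambda\delta^n\,\mathrm{Id},\qquad\frac{|I_Q|}M\le\Lambda\lambda\delta^n,\qquad\nu(Q)\le\Lambda\delta^n.\tag{18}$$
*There are $c\in(0,1]$ and $C$, which depend on $\Lambda$ but not on $\lambda$ or $\delta$, such that the following holds for $\delta\le c$. For $1\le\ell\le c/\delta$, (E1) and (E2) hold with $C\lambda^{-1/2}$ in place of $C_0\ell^a$. Also, $\nu(B(x,t))\le Ct^n$ for $x\in Y$ and $t\ge\delta$.*

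*Proof.* If $i\in I_Q$, then $\gamma_i$ stays in $Q^*$. For $x\in Q^*$, it follows that
$$|p(x)\zeta_i-\sqrt M(S_\beta p)_i|\le C\delta\sup_{Q^*}|\nabla p|.$$
Take Euclidean norms over $i\in I_Q$ and use the first two conditions in (18). This gives (16) with $\theta=C\sqrt\Lambda$ and
$$y_Q^2=\frac1{\lambda\delta^n}\sum_{i\in I_Q}(S_\beta p)_i^2.$$
The measure $\nu_J\le\nu$ is supported in $\Omega'$, and the sets $I_Q$ are disjoint. Lemma 3 therefore yields
$$\|p\|^2_{L^2(\nu_J)}\le\Lambda\delta^n\sum_{Q\cap\Omega'\ne\emptyset}\sup_Q|p|^2\le C\lambda^{-1}\|S_\beta p\|^2.$$

For (E2), choose an open neighborhood $\Omega''$ of $Y$ whose closure lies in the interior of $\Omega'$. For small $\delta$, $I_Q\subset J$ whenever $Q\subset\Omega''$. The first entry of $\zeta_i$ is $1$, so (18) gives $|I_Q|\ge M\lambda\delta^n$. The preceding argument now applies to scalar polynomials, with $S_r$, $\Omega''$, $Y$, and Lebesgue measure on $Y$ in place of $S_\beta$, $\Omega$, $\Omega'$, and $\nu_J$.

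Finally, if $x\in Y$ and $t\ge\delta$ is below a fixed small constant, then $B(x,t)$ is covered by $C(t/\delta)^n$ cells contained in $\Omega$. For larger $t$, the bound follows from $\nu(X)=1$. ∎

### C. Deterministic and Random Data Sets

Let $\mathcal U$ be a set of $m+1$ affinely independent input values of norm at most $U$. Two deterministic data sets are considered.

- **(D1) Chebyshev grid.** From each of the $(N+1)^n$ tensor Gauss–Chebyshev nodes of $\Omega$, every constant input in $\mathcal U$ is applied for a common time $T\le cN^{-2}$, with $c$ sufficiently small. The set $J$ contains every index.
- **(D2) Segments of records.** A family of trajectories in $X$, possibly a single trajectory of infinite duration, is recorded under continuous inputs bounded by $U$. The closure of the set of pairs $(\gamma(t),u(t))$ contains $\Omega\times\mathcal U$. The data are the segments selected in the proof below.

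For the random data sets, the initial states, inputs, and durations are mutually independent. The initial states are uniform on $\Omega$. The inputs are copies of a random signal on $[0,T]$ whose supremum norm and Lipschitz constant are at most $U$, and whose initial value has nonsingular covariance. The solutions are assumed to remain in $X$ on $[0,T]$. Let $C_1$ be a sufficiently large constant.

- **(D3) Short random trajectories.** All durations equal $\delta_M=C_1(\log M/M)^{1/n}$.
- **(D4) Random durations.** The durations are uniform on $(0,T]$, and no trajectory is cut. In this case put $\delta_M=C_1(\log M/M)^{1/(n+1)}$.

In (D2)–(D4), $J$ indexes the trajectories contained in $\Omega'$.

**Proposition 5.** *These data sets are exciting and evenly spread, almost surely in the random cases, with the following parameters.*

| Data | Order $a$ | Degree $N$, up to constants |
|---|---|---|
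| (D1), (D2) | $0$ | $M^{1/n}$ |
| (D3) | $0$ | $(M/\log M)^{1/n}$ |
| (D4) | $1/2$ | $(M/\log M)^{1/(n+1)}$ |

*Proof.* For (D1), let $\|\cdot\|_{\mathrm{Ch}}$ be the $L^2$ norm of the product Chebyshev probability measure on $\Omega$. For $p\in\Pi_N$, exactness of Gauss quadrature shows that $\|p\|_{\mathrm{Ch}}$ is the root mean square of $|p|$ over the nodes $z_l$. The derivative of the Chebyshev polynomial of degree $j$ has norm $O(j^{3/2})$, so the Cauchy–Schwarz inequality gives $\|\partial_ip\|_{\mathrm{Ch}}\le CN^2\|p\|_{\mathrm{Ch}}$.

Put $o_l=\sup_{|x-z_l|\le VT}|p(x)-p(z_l)|$. By Taylor's formula, the root mean square of the $o_l$ is at most
$$\sum_{\alpha\ne0}\frac{(VT)^{|\alpha|}}{\alpha!}\|\partial^\alpha p\|_{\mathrm{Ch}}\le\big(e^{CVTN^2}-1\big)\|p\|_{\mathrm{Ch}}.$$
The entries of $\sqrt MS_\beta p$ are $p(z_l)\bar u+O(o_l)$, and the vectors $\bar u$ with $u\in\mathcal U$ form a basis. When $TN^2$ is small, it follows that $\|S_\beta p\|\ge c\|p\|_{\mathrm{Ch}}$ and $\|p\|_{L^2(\nu)}\le2\|p\|_{\mathrm{Ch}}$. In the same way, $\|S_rq\|\ge c\|q\|_{\mathrm{Ch}}\ge c\|q\|_{L^2(Y)}$. Condition (E3) holds because the nodes in $\Omega'$ are at least $c/N$ apart and the trajectories have length $O(N^{-2})$.

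For (D2), select one segment for each cell $Q\subset\Omega$ and each $u\in\mathcal U$. By the closure assumption and continuity, the segment can be chosen to stay in $Q$, to last at most $\delta$, and to have its input within $\delta$ of $u$. Then $M\asymp\delta^{-n}$, and for small $\delta$, (18) holds with fixed $\lambda$ and $\Lambda$. Proposition 4 applies with $N=c/\delta$.

For (D3) and (D4), fix a small mesh $\delta\ge\delta_M$ and a cell $Q\subset\Omega$. Put $\vartheta=\mathbb P(T_i\le\delta)$, which equals $1$ in (D3) and $\delta/T$ in (D4). Then $\mathbb P(i\in I_Q)=\vartheta\delta^n/|\Omega|$. If $T_i\le\delta$, then $|\zeta_i-\bar u_i(0)|\le U\delta$. Independence and the covariance assumption give a fixed $\delta_0\in(0,T]$ such that
$$\mathbb E\big[\mathbf 1_{\{i\in I_Q\}}\zeta_i\zeta_i^\top\big]\succeq c\vartheta\delta^n\,\mathrm{Id},\qquad\delta\le\delta_0.$$
By Gronwall's inequality in reverse time, two solutions in $X$ with the same input that both lie in $Q$ at a time $t\le T$ started at most $C\delta$ apart. Conditioning on $u_i$ and $T_i$ gives $\mathbb E\,\nu_i(Q)\le C\delta^n$.

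Two Chernoff bounds are now used [19].

- A sum of independent $[0,1]$-valued variables whose total mean is at most $t$ exceeds $2t$ with probability at most $e^{-t/3}$.
- A sum of independent positive semidefinite $(m+1)\times(m+1)$ matrices of norm at most $b$, whose total mean is at least $t\,\mathrm{Id}$, has an eigenvalue below $t/2$ with probability at most $(m+1)e^{-t/(8b)}$.

They show that (18) holds at $Q$, with $\lambda=c\vartheta$ and a fixed $\Lambda$, outside an event of probability $C\exp(-cM\vartheta\delta^n)$. For large $C_1$, this probability is $O(M^{-3})$. The meshes $\delta=2^j\delta_M\le\delta_0$, with $j\ge0$, have $O(M)$ cells in $\Omega$ in total. By the Borel–Cantelli lemma, (18) almost surely holds for all of them when $M$ is large.

Take the constant $c$ of Proposition 4, reduced so that $c\le\delta_0$, and put $N=c/\delta_M$. Given $1\le\ell\le N$, apply that proposition with the mesh $\delta=2^j\delta_M$ for which $c/(2\ell)<\delta\le c/\ell$. The resulting constant is $O(1)$ in (D3) and $O(\ell^{1/2})$ in (D4). The mesh $\delta_M$ gives (E3). ∎

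Theorem 1 thus applies to all four data sets. Theorem 2 and Propositions 3 and 5 also give the following rates.

**Corollary 1.** *Let $f,g,\mu\in\mathcal C^s$ with $s\ge1$, and take $k=N$ in (7). The errors in Theorem 2 are $O(M^{-s/n})$ for (D1) and (D2), and almost surely $O((\log M/M)^{s/n})$ for (D3). If $F_\mu\not\equiv0$ on $Y$, the order $M^{-s/n}$ is optimal among operators of rank at most $M$ from $\mathcal C^{s+1}$ to $L^2(Y)$. For the data (D1), it is also the optimal worst-case order, over plants in a ball of $\mathcal C^s$, for uniform recovery of $F_\mu$ on a cube in the interior of $Y$.*

## VII. Discussion

The two regularization parameters have different roles. The parameter $\epsilon$ fits the plant at the highest degree that the data support. The parameter $\tilde\epsilon$ determines the norm in which the result is accurate. The slow choice (14) gives convergence in $\tilde H_r$ whenever the closed-loop operator is compact, and hence convergence of its singular values. The choice $k=N$ gives the rates of Corollary 1. It is not claimed that one choice achieves both.

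The order $M^{-s/n}$ is the usual one for recovering a function of smoothness $s$, and local polynomial fitting also attains it. The content of Corollary 1 is that the operator (3) attains it with fixed kernels whose native spaces need not contain the dynamics. For (D1), this operator is the regularized operator of [1] without modification.

Long trajectories of one fixed duration need not be exciting. For $\dot x=1$ and common duration $T$, the function $\sin(2\pi x/T)\in\tilde H_r$ is annihilated by $S_r$, so (8) rules out (E2). Such records may have to be cut, as in (D2).

The analysis assumes exact trajectories, exact integrals, and exact arithmetic. The last assumption matters because $\epsilon$ decreases faster than exponentially in $N$. Measurement noise, the unregularized algorithm for plants that are not entire, and convergence of eigenfunctions are not treated.

## VIII. Conclusion

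For noise-free exciting data and prescribed regularization, singular control Liouville DMD of a locally Lipschitz system converges in the Bargmann–Fock operator norm exactly when the closed-loop operator is compact. This is an explicit condition on the closed-loop vector field alone. For the remaining systems, the same operator converges with range $L^2(Y)$ and, on evenly spread data, yields a locally uniformly convergent model. On Chebyshev data, both errors attain the optimal order.
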